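# Recovering the noise of a multifractional process with random Hurst function: a sharp threshold at Hölder exponent 1/8

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Moving Average Multifractional Process with Random Exponent (MAMPRE) $X$ is built from two hidden processes, a Brownian motion $B$ and an adapted Hurst function $H$. One path of $X$ is known to determine $H$ as soon as $H$ is Hölder continuous of some positive order. We show that for $B$ there is a threshold, equal to $1/8$. When $H$ is Hölder continuous of order $\gamma>1/8$, we construct from a discrete sample of $X$ on $[0,1]$ an estimator which converges almost surely, uniformly and at a polynomial rate to $B$ plus an absolutely continuous drift caused by the unobserved past. Given the information available at time $0$, the path of $X$ then determines $B$ and the optimal forecasts. In the opposite direction, we construct a $1/8$-Hölder random Hurst function, arbitrarily close to any given constant, and two exchangeable Brownian motions which produce the same path of $X$ on $(-\infty,1]$, although their difference has infinite variation with probability close to one. No threshold occurs when $H$ is independent of $B$.

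**Key Words.** Multifractional processes, random Hurst function, invertibility of moving averages, prediction, fractional integrals of variable order.

**Mathematics Subject Classification (2020).** 60G22, 60G25, 62M20, 45E10

## 1 Introduction and background

Let $B$ be a two-sided Brownian motion, with $B(0)=0$, relative to a complete filtration $(\mathcal F_s)_{s\in\mathbb R}$. Let $H$ be an adapted process such that, for some constants $\underline H,\overline H$ and $\gamma\in(0,1)$,

$$0<\underline H\le H(s)\le\overline H<1\ \text{ for all } s,\qquad H\text{ is almost surely }\gamma\text{-Hölder on compact intervals.}\tag{1.1}$$

The MAMPRE, also called Itô multifractional Brownian motion, was introduced in [3]. It is the continuous process

$$X(t):=\int_{\mathbb R}\Big((t-s)_+^{H(s)-1/2}-(-s)_+^{H(s)-1/2}\Big)\,dB(s).\tag{1.2}$$

For $t\ge0$ we write $X=X^0+X^-$, where $X^0(t):=\int_0^t(t-s)^{H(s)-1/2}dB(s)$ and $X^-$ is $\mathcal F_0$-measurable. All $\sigma$-algebras are completed.

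The model allows the roughness to react to earlier shocks, which is one reason for its interest in finance. Its known properties are insensitive to the value of $\gamma$. For every $\gamma>0$, the pointwise Hölder exponent of $X$ at $t$ is $H(t)$ [11, 1]. Ayache and Bouly [2] proved, again for every $\gamma>0$, that the random function $H$ can be estimated from a discrete sample, uniformly and almost surely. Mies and Wilkens [12] obtained sharper pointwise rates and goodness-of-fit tests, and they list forecasting among the open directions.

Estimating $H$ recovers only one of the two hidden processes. Residuals, the dependence of $H$ on the shocks, and the optimal forecast

$$\mathbb E\big(X(T)\,|\,\mathcal F_t\big)=X^-(T)+\int_0^t(T-s)^{H(s)-1/2}\,dB(s),\qquad 0\le t\le T,\tag{1.3}$$

all require $B$ as well. One therefore has to know whether the moving average (1.2) is *invertible*. For Gaussian processes this is the problem of canonical representations of Lévy and Hida [9]. For fractional Brownian motion, inversion and prediction formulas are classical [13, 8]. We are not aware of any result for a Hurst function which depends on the noise.

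We prove that invertibility, given $\mathcal F_0$, holds throughout the class (1.1) if and only if $\gamma>1/8$. Above the threshold the inverse is computed by an estimator which uses neither $\gamma$ nor the law of $H$. At the threshold it may fail to exist, even when this law and the path of $H$ are known.

The following heuristic, which is not used in the proofs, explains the value $1/8$. Suppose that two noises give the same $X$, and that their difference oscillates at scale $\delta$ with slope $\delta^{-\alpha}$. The effect of this oscillation on $X$ must be cancelled by a resonance with $H$ at a finer scale $\delta^q$. This requires a slope $\delta^{-\alpha-q\gamma}$ there, so a self-similar cascade has $q\alpha=\alpha+q\gamma$. On the other hand, a drift can be hidden in a Brownian motion on an interval of length $\delta$ only if its slope is below $\delta^{-1/2}$, which gives $q\alpha\le1/2$. Together these conditions yield

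$$\gamma\le\frac{q-1}{2q^2}\le\frac18 .$$

Several tools are borrowed. The reduction of an Abel equation of variable order to an equation of the second kind goes back to Samko and Ross [15], see also Zheng [18]. The maximum principle in Section 3 is the usual one for generators of stable-like processes [4]. The telescoping in Section 4 is Young's [17]. Resonating oscillations are a known source of non-uniqueness for equations driven by rough signals [5], and Tsirelson's example [16] is the prototype of information hidden in an infinite succession of scales. The difficulty specific to our problem is that both solutions must be Brownian motions which $H$ does not anticipate.

Section 2 states the results, and Section 3 studies Abel operators of variable order. The positive result is proved in Section 4. Sections 5 and 6 construct the counterexample.

## 2 Statement of the main results

Put $k_a(x):=x_+^{a-1}/\Gamma(a)$ and $c(v):=\Gamma(v+1/2)$. For $a>0$, let $I^au:=k_a*u$. For a smooth $u$ with support bounded below and any real $a$, let $I^au:=k_{a+m}*u^{(m)}$, where $m\in\mathbb N$ and $a+m>0$. The adjoint operators $I_-^a$ act on smooth functions with support bounded above. They form a group, and $I_-^au(s)=\int k_a(r-s)u(r)\,dr$ to the left of the support of $u$. See [14] for these facts.

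Let $\chi$ be the density of $\sum_{m\ge1}2^{-m}U_m$, where the $U_m$ are independent and uniform on $[0,1]$. It is smooth and supported in $[0,1]$ [6]. Put $\chi_j:=2^j\chi(2^j\cdot)$.

Fix $b>0$. Let $w,x,h$ be continuous on $[0,b]$, with $w(0)=0$ and $h$ valued in $[\underline H,\overline H]$. The function $h$ is always extended by constants outside $[0,b]$. For $t\le b-2^{-j}$ and $v\in[\underline H,\overline H]$, set

$$d_jw(t):=-\int_0^b\chi_j'(s-t)w(s)\,ds,\qquad Y_jx(t;v):=\frac1{c(v)}\int_0^bx(s)\,I_-^{-v-1/2}\chi_j(s-t)\,ds,$$

$$r_j(t,s;v):=\frac{c(h(s))}{c(v)}\,I_-^{h(s)-v}\chi_j(s-t)-\chi_j(s-t).$$

Thus $d_jw$ is the slope of $w$ at scale $2^{-j}$, and $Y_j$ inverts the model as if the Hurst function were equal to $v$. The kernel $r_j$ measures the resulting error. When $v$ is omitted, it equals $h(t)$. We define

$$R_jg(t):=\int r_j(t,s)g(s)\,ds,\qquad \Delta_{j,i}(w;h,x):=Y_jx-d_jw-R_jd_iw .$$

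With $T_j:=[-1,b-2^{2-j}]$ and $|\cdot|_{1/4}$ the Hölder seminorm of order $1/4$, our criterion is

$$\mathcal C_J(w;h,x):=|w|_{1/4}+\max_{2\le j<i\le J}2^{i/8-j/2}\,\|\Delta_{j,i}(w;h,x)\|_{L^1(T_j)}.\tag{2.1}$$

We use the following consequence of Theorem 2.2 and Remark 1.1 of [2]. There are $\beta>0$, depending only on $\underline H$ and $\overline H$, and continuous functions $\widehat H_N$, computed for even $N$ from $\{X(k/N):0\le k\le N\}$, such that under (1.1) with $\gamma\ge1/8$, almost surely,

$$\sup_{[0,1]}|\widehat H_N-H|=O(N^{-\beta}).\tag{2.2}$$

We may assume that $\beta\le\underline H/4$ and that $\widehat H_N$ takes values in $[\underline H,\overline H]$.

**Definition 2.1** *Let $b=1$, let $N$ be even and large, and put $J:=\lfloor(\beta/5)\log_2N\rfloor$. Let $X_N$ be the linear interpolation of the sample. The estimator $\widehat B_N$ minimizes the convex function $w\mapsto\mathcal C_J(w;\widehat H_N,X_N)$ over the piecewise linear $w$ with knots $k/N$ and $w(0)=0$. In case of ties, the minimizer of least $L^2$ norm is chosen.*

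Even for fractional Brownian motion, the noise before time $0$ leaves a trace in the sample. The next proposition describes it. We write $K_hg(t):=\int_0^t(t-s)^{h(s)-1/2}g(s)\,ds$, and use the same notation for measures.

**Proposition 2.2** *Under (1.1), almost surely, there is a unique $p\in L^1_{\rm loc}[0,\infty)$ with $K_Hp=X^-$. The function $t^{2/3}p(t)$ is bounded on bounded intervals. The drift $D(t):=\int_0^tp$ is a measurable function of $X^-$ and $H|_{[0,t]}$, and it vanishes if $X^-=0$.*

Here are the two main results.

**Theorem 2.3** *Assume (1.1) with $\gamma>1/8$.*

*(i) There is $\kappa>0$, depending only on $\gamma,\underline H,\overline H$, such that almost surely*

$$\sup_{t\in[0,1]}\big|\widehat B_N(t)-B(t)-D(t)\big|=O(N^{-\kappa}).$$

*(ii) For every $b>0$, the path $B|_{[0,b]}$ and the forecasts $\mathbb E(X(T)|\mathcal F_b)$, $T\ge b$, are measurable with respect to $\mathcal F_0\vee\sigma(X(s):0\le s\le b)$.*

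*(iii) Suppose in addition that $\overline H-\underline H<1/2$, and that the $\gamma$-Hölder constants of $H$ on $[-n-1,-n+3]$, $n\in\mathbb N$, are bounded in probability (as they are for stationary $H$). Then, for every $b\ge0$,*

$$\sigma\big(X(s):s\le b\big)=\sigma\big(B(s),H(s):s\le b\big).$$

**Theorem 2.4** *Let $H_0\in(0,1)$ and $0<\epsilon<\min\{H_0,1-H_0\}$. There exist continuous processes $B,B',H$ on $\mathbb R$ with the following properties.*

*(a) $|H-H_0|\le\epsilon$, $H=H_0$ outside $[0,1]$, and $|H(t)-H(s)|\le2|t-s|^{1/8}$ for all $s,t$.*

*(b) $B$ is a Brownian motion for the filtration $(\mathcal F_s)$ generated by its increments and by $H$, and $(B',B,H)$ has the same law as $(B,B',H)$.*

*(c) $B=B'$ on $(-\infty,0]$, and the processes (1.2) built from $(B,H)$ and from $(B',H)$ coincide on $(-\infty,1]$.*

*(d) With probability at least $1-\epsilon$, $B-B'$ has infinite variation on $[0,1]$.*

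*Consequently, if $\mathcal G:=\mathcal F_0\vee\sigma(H)\vee\sigma(X(s):s\le1)$, every continuous $\mathcal G$-measurable process $\Phi$ satisfies*

$$\mathbb P\big(B-\Phi\text{ has finite variation on }[0,1]\big)\le(1+\epsilon)/2,\tag{2.3}$$

*and $\mathbb E(X(1)|\mathcal F_t)$ is not $\mathcal G$-measurable for some $t\in(0,1)$.*

In particular, each of the three assertions of Theorem 2.3 fails for $\gamma=1/8$, and (i) fails for every estimator.

**Remark 2.5** The threshold is caused by the dependence between $H$ and $B$. If they are independent, condition on $H$. By Lemma 3.1 below, $K_H$ is one-to-one on $L^2(0,b)$ for every $\gamma>0$. Hence the variables $X^0(t)$, $t\le b$, span the Gaussian space of $B|_{[0,b]}$, and Theorem 2.3 (ii) holds for every $\gamma>0$.

We do not claim that the rate in Theorem 2.3 (i) is optimal, nor that the extra assumptions in (iii) are necessary.

## 3 Abel operators of variable order

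In this section $0<\gamma'<\gamma<1$, and $h:[0,b]\to[\underline H,\overline H]$ is $\gamma$-Hölder. Constants may depend on $b,\gamma,\gamma',\underline H,\overline H$ and on a bound for the Hölder constant of $h$. We often use that $x^u$ is bounded when $x>0$ is bounded and $|u|\le Cx^\gamma$.

Let $R$ be the Volterra operator on $[0,b]$ with kernel

$$R(t,s):=\frac{c(h(s))}{c(h(t))}\,k_{h(s)-h(t)}(t-s),\qquad |R(t,s)|\le C\,\frac{|h(t)-h(s)|}{|t-s|}.\tag{3.1}$$

By the Neumann series, $(\mathrm{Id}+R)^{-1}-\mathrm{Id}$ is a Volterra operator with kernel bounded by $C(t-s)^{\gamma-1}$ (see [7]). For a smooth $Z$ vanishing on $(-\infty,0]$, put $\Pi Z(t):=I^{-h(t)-1/2}Z(t)/c(h(t))$.

**Lemma 3.1** *(i) $K_h$ is one-to-one on the finite signed measures on $[0,b)$.*

*(ii) If $Z$ is smooth and vanishes on $(-\infty,0]$, the bounded function $g:=(\mathrm{Id}+R)^{-1}\Pi Z$ satisfies $K_hg=Z$ on $[0,b]$.*

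*(iii) If $g,S\in L^1(0,b)$, $K_hg=I^{3/2}S$ and $0\le a<\underline H$, then*

$$\int_0^bc(h(s))\,k_{h(s)-a}(b-s)\,|g(s)|\,ds\le\int_0^bk_{1-a}(b-s)\,|S(s)|\,ds.\tag{3.2}$$

The proof uses the following kernel estimates.

**Lemma 3.2** *Let $j\ge2$, $s,t\in[-2,b+1]$, $|v-h(t)|\le2^{-j}$ and $|y|\le2^{-j}$. Put $\ell:=2^{-j}+|t-s|$. Then $r_j(t,s;v)=0$ for $s\ge t+2^{-j}$, and*

$$|r_j(t,s;v)|\le C\ell^{\gamma'-1},\qquad |r_j(t,s+y;v)-r_j(t,s;v)|\le Cj\,|y|^\gamma\,\ell^{-1}.\tag{3.3}$$

**Proof of Lemma 3.2** Put $G(x,u):=c(u)c(v)^{-1}I_-^{u-v}\chi_j(x)$, which vanishes for $x\ge2^{-j}$. Then $r_j(t,s;v)=G(s-t,h(s))-G(s-t,v)$. For $m=0,1$ and $\ell_x:=2^{-j}+|x|$,

$$|\partial_u\partial_x^mG(x,u)|\le C\,\ell_x^{\,u-v-1-m}\,(1+|\log\ell_x|).$$

This follows by scaling when $|x|\le2^{-j}$, and from the integral formula for $I_-^{u-v}$ when $x<-2^{-j}$. For $u$ in the convex hull of $v$, $h(s)$ and $h(s+y)$, one has $|u-v|\le C\ell^\gamma$, so $\ell^{u-v}$ is bounded. The mean value theorem gives the first estimate. It bounds the increment by $Cj(|y|^\gamma\ell^{-1}+|y|\ell^{\gamma-2})$, which gives the second since $|y|\le\ell$. ■

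**Proof of Lemma 3.1** The group property gives

$$\frac1{c(v)}\int_s^\infty(r-s)^{h(s)-1/2}\,I_-^{-v-1/2}\chi_j(r-t)\,dr=\chi_j(s-t)+r_j(t,s;v).\tag{3.4}$$

*Step 1: identification.* Suppose that $K_h\mu=Z$ almost everywhere, with $\mu$ a finite measure and $Z$ as in (ii). By (3.4), for $t\le b-2^{-j}$,

$$\int\chi_j(s-t)\,\mu(ds)+\int r_j(t,s)\,\mu(ds)=Y_jZ(t).$$

Let $j\to\infty$. The first term tends to $\mu$ in the sense of distributions on $(-1,b)$, and the right side tends to $\Pi Z$ locally uniformly. Moreover $r_j(t,s)\to R(t,s)$ for $s\ne t$, with the integrable majorant $C|t-s|^{\gamma'-1}$. Hence $\mu$ has a density $g$, and $g+Rg=\Pi Z$. The case $Z=0$ proves (i).

*Step 2: existence.* Let $S$ make the right side of (3.2) finite. Put $V(s):=k_{1-a}(b-s)$ and $\omega(s):=c(h(s))k_{h(s)-a}(b-s)$. Let $u$ be smooth and vanish in a neighborhood of $[b,\infty)$, and put $U:=I_-^{3/2}u$. The adjoint of $K_h$ is given by $K_h^*u(s)=c(h(s))I_-^{h(s)-1}U(s)$. We claim that

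$$\lambda:=\max_{[0,b)}|U|/V\le\max_{[0,b)}|K_h^*u|/\omega.\tag{3.5}$$

After a change of sign, $\lambda V-U$ is nonnegative on $[0,\infty)$ and vanishes at some $s_0\in[0,b)$. For $0<\alpha<1$, Marchaud's formula reads

$$I_-^{-\alpha}F(s)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{F(s)-F(s+y)}{y^{1+\alpha}}\,dy .$$

For $F=V$ and $s<b$ its right side equals $k_{1-a-\alpha}(b-s)$. Taking $\alpha=1-h(s_0)$ and $F=\lambda V-U$ gives $\lambda\omega(s_0)\le K_h^*u(s_0)$, which proves (3.5).

By (3.5), the map $K_h^*u/\omega\mapsto\int_0^bUS=\int_0^bu\,I^{3/2}S$ is a well-defined linear form on a subspace of $C_0([0,b))$, of norm at most $\int V|S|$. The Hahn–Banach and Riesz theorems yield a measure $\mu$ with $K_h\mu=I^{3/2}S$ and $\int\omega\,d|\mu|\le\int V|S|$. It is finite because $\inf\omega>0$.

Assertion (iii) now follows from (i). For (ii), take $a=0$ and $S=I^{-3/2}Z$, and apply Step 1. ■

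**Proof of Proposition 2.2** Uniqueness follows from Lemma 3.1 (i). Let $\rho$ be the Hölder constant of $H$ on $[-1,3]$, and let $L>0$. The process $X^-$ is smooth on $(0,\infty)$, and its derivatives are the Itô integrals of the derivatives of its kernel.

On $\{\rho\le L\}$, for $t\le3$ and $k\le3$, the quadratic variation of the integral $t^k\partial^kX^-(t)$ is at most $C_Lt^{2H(0)}$. Indeed, in the usual power bounds for the kernel, $H(s)$ can be replaced by $H(0)$ for $s\in[-1,0]$, while $s<-1$ contributes $O(t^2)$.

An Itô integral $M$ satisfies $\mathbb E(M^2;\langle M\rangle\le q)\le q$. Splitting according to the integer part of $H(0)\log t$, we obtain

$$\mathbb E\big(|t^{k-H(0)}\partial^kX^-(t)|^2;\ \rho\le L\big)\le C_L(1+|\log t|).$$

By Sobolev's inequality in the variable $\log t$, the random variable

$$\Xi_0:=\max_{k\le2}\ \sup_{0<t\le3}t^{k-H(0)+1/6}\,|\partial^kX^-(t)|$$

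satisfies $\mathbb E(\Xi_0^2;\rho\le L)\le C_L$.

With a smooth dyadic partition of unity, write $X^-=Z_*+\sum_{m\ge0}Z_m$, where $Z_*$ vanishes on $[0,1]$ and $Z_m$ is supported in $[2^{-m-1},2^{-m+1}]$. The function $\Pi Z_m$ vanishes for $t<2^{-m-1}$. For the other $t\le b$, scaling gives

$$|\Pi Z_m(t)|\le C\,\Xi_0\,2^{-m(H(0)+5/6)}\,t^{-H(t)-3/2}\le C\,\Xi_0\,(2^mt)^{-5/6}\,t^{-2/3}.$$

Hence $\sum_m|\Pi Z_m(t)|\le C\Xi_0t^{-2/3}$. By Lemma 3.1 (ii) and dominated convergence, $p:=(\mathrm{Id}+R)^{-1}(\Pi Z_*+\sum_m\Pi Z_m)$ has the required properties. We record that

$$\Xi:=\sup_{0<t\le3}t^{2/3}|p(t)|\quad\text{satisfies}\quad\mathbb E(\Xi;\ \rho\le L)\le C(L,\gamma,\underline H,\overline H).\tag{3.6}$$

■

## 4 Recovery of the noise when $\gamma>1/8$

From now until the end of this section, $\gamma>1/8$ and $\gamma':=(\gamma+1/8)/2$. Theorem 2.3 rests on two lemmas. The first is deterministic, and it is where the threshold appears.

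**Lemma 4.1** *There is $\kappa_0>0$, depending only on $\gamma$, such that for every $\gamma$-Hölder $h$, every $J\ge3$ and every continuous $f$ with $f(0)=0$,*

$$\sup_{[0,b]}|f|\le C\,2^{-\kappa_0J}\,\mathcal C_J(f;h,0),$$

*where $C$ does not depend on $f$ or $J$.*

**Lemma 4.2** *Almost surely, $\sup_J\mathcal C_J(B+D;H,X)<\infty$.*

**Proof of Lemma 4.1** Assume $\mathcal C_J(f;h,0)\le1$, and put $x_j:=\|d_jf\|_{L^1(T_j)}$. The choice of $\chi$ implies

$$d_nf(s)=2^{n+1}\int_0^{2^{-n-1}}d_{n+1}f(s+y)\,dy.\tag{4.1}$$

*Step 1: an inequality between scales.* For $2\le j<i\le J$,

$$d_jf=-\Delta_{j,i}(f;h,0)-R_jd_jf-\sum_{n=j}^{i-1}R_j(d_{n+1}f-d_nf).$$

By (4.1), the $n$-th term of the sum is the average over $y\in[0,2^{-n-1}]$ of

$$\int\big(r_j(t,s)-r_j(t,s-y)\big)\,d_{n+1}f(s)\,ds .$$

For $t\in T_j$, only points $s\le t+2^{1-j}$ contribute, and they lie in $T_{j+1}\subset T_{n+1}$. By (3.3), this term has $L^1(T_j)$ norm at most $Cj^22^{-n\gamma}x_{n+1}$. Again by (3.3),

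$$|R_jd_jf(t)|\le C\int_{-1}^t(t-s)^{\gamma'-1}|d_jf(s)|\,ds+C\,2^{j(1-\gamma')}\int_t^{t+2^{-j}}|d_jf(s)|\,ds .$$

By (4.1), the last term has norm at most $C2^{-j\gamma'}x_{j+1}$. The first term is absorbed by iterating the resulting Volterra inequality for $|d_jf|$. We obtain

$$x_j\le C\Big(2^{j/2-i/8}+\sum_{n=j+1}^i2^{-n\gamma'}x_n\Big),\qquad 2\le j<i\le J.\tag{4.2}$$

*Step 2: bootstrap.* Let $\mathcal E$ be the set of $\alpha\ge0$ with the following property. There is $\tau\in(0,1]$, depending only on $\alpha$ and $\gamma$, such that $x_j\le C2^{\alpha j}$ for $2\le j\le\tau J$, with $C$ independent of $f$ and $J$.

Clearly $1\in\mathcal E$. If $\alpha\in\mathcal E$, $\alpha>\gamma'$ and $q>1$, then (4.2) with $i=\lceil qj\rceil$ shows that

$$\max\{q(\alpha-\gamma'),\ 1/2-q/8\}\in\mathcal E.\tag{4.3}$$

Suppose that $\alpha_*:=\inf\mathcal E\ge\gamma'$, and put $q_*:=\alpha_*/(\alpha_*-1/8)>1$. Since $\gamma'>1/8$, one has $q_*(\alpha_*-\gamma')<\alpha_*$. Moreover,

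$$\alpha_*-\Big(\frac12-\frac{q_*}8\Big)=\frac{(\alpha_*-1/4)^2}{\alpha_*-1/8}\ge0 .$$

For $q$ slightly larger than $q_*$ and $\alpha$ slightly larger than $\alpha_*$, the number in (4.3) is therefore smaller than $\alpha_*$, a contradiction. So $\mathcal E$ contains some $\alpha<\gamma'$. Taking $i=8j$ in (4.2) gives

$$x_j\le C\big(2^{-j/2}+2^{-(\gamma'-\alpha)j}\big),\qquad 2\le j\le\tau J/8.$$

Finally, $\int_{-1}^td_jf=\int\chi_j(s-t)f(s)\,ds$ on $T_j$. Since $|f|_{1/4}\le1$, it follows that $\sup|f|\le x_j+C2^{-j/4}$. Take $j=\lfloor\tau J/8\rfloor$, the case of bounded $J$ being trivial. ■

**Proof of Lemma 4.2** By Proposition 2.2, $|B+D|_{1/4}<\infty$. For deterministic $t\in T_j$ and $v\in[\underline H,\overline H]$, put

$$M_{j,i}(t,v):=Y_jX^0(t;v)-d_jB(t)-\int r_j(t,s;v)\,d_iB(s)\,ds .$$

The variable $r_j(t,s;v)$ is $\mathcal F_{\max(s,0)}$-measurable, and $d_iB(s)=\int_0^b\chi_i(u-s)\,dB(u)$ involves only times $u\ge s$. Thus (3.4) and the stochastic Fubini theorem give

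$$M_{j,i}(t,v)=\int_0^b\Big[\int\big(r_j(t,u;v)-r_j(t,u-y;v)\big)\chi_i(y)\,dy\Big]\,dB(u).\tag{4.4}$$

By (3.3), whenever $|v-H(t)|\le2^{-j}$, the quadratic variation of (4.4) is at most $Cj^22^{j-2i\gamma}$, with $C$ finite and random. For large $i$ this is below $q_{j,i}:=i^42^{j-2i\gamma}$. The exponential martingale inequality gives

$$\mathbb P\big(|M_{j,i}(t,v)|>i\sqrt{q_{j,i}},\ \langle M_{j,i}(t,v)\rangle\le q_{j,i}\big)\le2e^{-i^2/2}.$$

We apply the Borel–Cantelli lemma to these events, for $j<i$ and $(t,v)$ in a grid of mesh $2^{-9i}$. For large $i$, the grid point $(t',v')$ nearest to $(t,H(t))$ satisfies $|v'-H(t')|\le2^{-j}$, because $9\gamma>1$. By its pathwise definition, $M_{j,i}$ is Lipschitz with constant at most $C2^{5i}(\sup|X^0|+\sup|B|)$. Therefore, almost surely, for all $j<i$,

$$\sup_{t\in T_j}|\Delta_{j,i}(B;H,X^0)(t)|=\sup_{t\in T_j}|M_{j,i}(t,H(t))|\le C\,i^3\,2^{j/2-i\gamma}.$$

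Since $X^-=K_Hp$, the function $\Delta_{j,i}(D;H,X^-)$ is given by (4.4) with $v=H(t)$ and with $p(u)\,du$ in place of $dB(u)$. By (3.3), its $L^1(T_j)$ norm is at most $Cj^22^{-i\gamma}\|p\|_{L^1(0,b)}$. Adding the two bounds proves the lemma, since $\gamma>1/8$. ■

**Proof of Theorem 2.3** *(i)* On bounded sets, $I_-^a\chi_j$ and $\partial_aI_-^a\chi_j$ are $O(2^{3j})$, uniformly in $a\in[-3/2,1]$. Hence, in uniform norms and without any regularity of $h$ or $h'$,

$$\|\Delta_{j,i}(w;h,x)-\Delta_{j,i}(w';h',x')\|\le C2^{4i}\big(\|w-w'\|+\|x-x'\|+(\|w\|+\|x\|)\|h-h'\|\big).\tag{4.5}$$

Let $\widetilde B:=B+D$, and let $\widetilde B_N$ be its linear interpolation. Then $|\widetilde B_N|_{1/4}\le3|\widetilde B|_{1/4}$. By the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion, $X$ is Hölder continuous of every order less than $\underline H$. Together with (2.2), this gives

$$\|\widetilde B_N-\widetilde B\|+\|X_N-X\|+\|\widehat H_N-H\|=O(N^{-\beta})=O(2^{-5J}).$$

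By Lemma 4.2 and (4.5), $\mathcal C_J(\widetilde B_N;\widehat H_N,X_N)$ is bounded in $N$. By minimality, so is $\mathcal C_J(\widehat B_N;\widehat H_N,X_N)$. By (4.5) again, so is $\mathcal C_J(\widehat B_N;H,X)$. Linearity and Lemma 4.2 then bound $\mathcal C_J(\widehat B_N-\widetilde B;H,0)$. Lemma 4.1 proves (i) with $\kappa=\kappa_0\beta/5$.

*(ii)* The path $X|_{[0,b]}$ determines $H|_{[0,b]}$, which is its pointwise Hölder exponent [1]. Repeat the preceding argument on $[0,b]$, with knots $kb/N$ and with the exact $H$ and $X$ in the criterion. It shows that

$$(B+D)|_{[0,b]}\ \text{ is measurable with respect to }\ \sigma(X(s):0\le s\le b).\tag{4.6}$$

Proposition 2.2 now gives the assertion for $B$. The assertion for the forecasts follows from (1.3), by approximation with Riemann sums.

*(iii)* We first bound $p$ far from the origin. Let $V:=(I^{1/2}X^-)'$, which is smooth on $(0,\infty)$. Itô's isometry gives $\mathbb E|t^k\partial^kX^-(t)|\le C(1+t)^{\overline H}$ for $k\le2$. Differentiating

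$$I^{1/2}X^-(t)=t^{1/2}\int_0^1k_{1/2}(1-u)X^-(tu)\,du$$

twice, we get $\mathbb E|V'(t)|\le Ct^{\overline H-3/2}$ for $t\ge3$.

The equation $K_Hp=X^-$ means that $V(t)=\int_0^tc(H(s))k_{H(s)}(t-s)p(s)\,ds$. Subtract the contribution of $[0,3]$ and differentiate, noting that the remainder tends to $0$ as $t\downarrow3$. This gives $K_H(p\mathbf 1_{(3,\infty)})=I^{3/2}S$, where

$$S(t):=\mathbf 1_{t>3}\Big(V'(t)-\int_0^3c(H(s))\,k_{H(s)-1}(t-s)\,p(s)\,ds\Big).$$

The last integral is bounded by $C\Xi(t-3)^{\underline H-1}$ for $t<4$, and by $C\Xi t^{\overline H-2}$ for $t\ge4$. Choose $a$ with $\max\{0,\overline H-1/2\}<a<\underline H$. For fixed $L$ and $\ell$ and large $b'$, (3.2) and (3.6) give

$$\mathbb E\Big(\int_{b'-\ell}^{b'}|p|\,;\ \rho\le L\Big)\le C_{L,\ell}\,(b')^{\max\{0,\overline H-1/2\}-a}\log b',\tag{4.7}$$

with a constant that does not depend on the law of $H$.

Now $X(\cdot-n)-X(-n)$ is the MAMPRE built from the shifted noise and Hurst function. Apply (4.6) and (4.7) to it, with $b'=b+n$, and let $n\to\infty$. Every increment of $B$ before time $b$ is then a limit in probability of variables measurable with respect to $\sigma(X(s):s\le b)$. As $X$ also determines $H$, one inclusion follows. The other is clear from (1.2). ■

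## 5 A multiscale construction of twin Brownian motions

Fix $H_0$. We look for a Hurst function $H=H_0+z$ with $z$ small. Put $c_0(x):=c(H_0+x)/\big(c(H_0)\Gamma(1+x)\big)$, so that $c_0(x)=1+O(x)$, and define

$$\mathcal K_zg(t):=\int_0^tc_0(z(s))(t-s)^{z(s)}g(s)\,ds,\qquad\text{so that}\qquad I^1K_{H_0+z}=c(H_0)\,I^{H_0+1/2}\mathcal K_z.\tag{5.1}$$

On functions supported in $\{z=0\}$, the operator $\mathcal K_z$ is plain integration. If $g$ is supported in $[0,\delta]$ and $z$ vanishes near $\delta$, the derivative of $\mathcal K_zg$ after time $\delta$ is

$$e(t):=\int_0^\delta c_0(z(s))\,z(s)\,(t-s)^{z(s)-1}g(s)\,ds,\qquad t\ge\delta.$$

We call $e$ the *echo* of $(z,g)$. We shall build drifts $g$ which have almost no effect on $[0,\delta]$ but have an echo of prescribed size.

A pair $(W,z)$ of continuous processes is *causal* if $W$ is a Brownian motion for the filtration generated by $(W,z)$. This means that $W(0)=0$ and

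$$\mathbb E\big(\Psi e^{i\xi(W(t)-W(s))}\big)=e^{-\xi^2(t-s)/2}\,\mathbb E\Psi$$

for $s<t$, $\xi\in\mathbb R$ and all bounded continuous functionals $\Psi$ of $(W,z)|_{[0,s]}$. So mixtures and weak limits of causal laws are causal.

A *twin* on $[0,T]$ is a random element $(W,z,g)$ of $C[0,T]^2\times L^2(0,T)$ such that $(W,z)$ is causal and the law of the triple is invariant under the involution

$$\iota(W,z,g):=(W+I^1g,\ z,\ -g).$$

We now fix the scales. For $n\ge n_0$, put

$$\varepsilon_n:=e^{-(3/2)^n},\quad\delta_n:=e^{-2^n}\varepsilon_n^{-160},\quad\eta_n:=\delta_{n+1}^{1/8},\quad M_n:=\lfloor\varepsilon_n^2\delta_n/\delta_{n+1}\rfloor,\quad\Lambda_n:=2^{n+1}.$$

Note that $\log(1/\delta_{n+1})\le\Lambda_n$, $\delta_{n+1}=\delta_n^{2+o(1)}$ and $\varepsilon_n=\delta_n^{o(1)}$. Hence, if $n_0$ is large,

$$\Lambda_n^8\varepsilon_n\le1,\qquad\eta_n\Lambda_n\le\varepsilon_n,\qquad\eta_{n+1}\le\varepsilon_n\eta_n,\qquad\Lambda_n\le\varepsilon_n^4M_n\eta_n^2.\tag{5.2}$$

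In this section the constants $C$ depend only on $H_0$. Let $\psi(x):=\operatorname{dist}(x,\mathbb R\setminus[2,3])$ and $c_\psi:=\int\psi(x)x^{-1}dx<1$. Define the numbers $m_n$, $n\ge n_0$, by

$$m_{n_0+1}:=\varepsilon_{n_0}\delta_{n_0}^{-1/2}\delta_{n_0+1},\qquad m_n=c_\psi M_n\eta_nm_{n+1}.\tag{5.3}$$

With $A_n:=m_n/\delta_n$, we claim that for $n\ge n_0$,

$$A_{n+1}\le\varepsilon_n\delta_n^{-1/2},\qquad m_n\le\eta_n\varepsilon_n^3\delta_n^{1/2}.\tag{5.4}$$

Indeed, (5.3) gives $A_{n+2}\le A_{n+1}\varepsilon_{n+1}^{-3}\delta_{n+2}^{-1/8}$. The first bound follows by induction from the identity

$$\delta_n^{-1/2}\,\delta_{n+1}^{1/2}\,\delta_{n+2}^{-1/8}=\varepsilon_n^5=\varepsilon_{n+1}^4/\varepsilon_n .$$

This is where the exponent $1/8$ is used. The second bound follows from the first and (5.3).

Echoes are measured in the Hilbert norm

$$\|F\|_n^2:=\int_{\delta_n}^1\big(F(t)^2+t^2F'(t)^2\big)\frac{dt}t .$$

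It satisfies $\|1\|_n\le\Lambda_n^{1/2}$, $\sup|F|\le2\|F\|_n$ and $|F(t)-F(t')|\le\|F\|_n|\log(t/t')|^{1/2}$.

**Definition 5.1** *A function $z$ on $[0,\delta_n]$ is $n$-admissible if it vanishes at $0$ and on $[\varepsilon_n\delta_n,\delta_n]$, if $|z|\le\eta_n$, and if its positive and negative parts are $1/8$-Hölder with constant $1$.*

*For $\zeta>0$, let $\mathcal S_n$ be the set of pairs $(z,g)$, with $z$ $n$-admissible and with echo $e$, such that*

$$\sup_{[0,\delta_n]}|\mathcal K_zg|\le\zeta,\qquad\mathcal K_zg(\delta_n)=0,\qquad\big\|\,t\,e(t)/m_n-1\,\big\|_n\le\varepsilon_n^{1/2}.\tag{5.5}$$

*A twin on $[0,\delta_n]$ is of level $n$ if $z$ is almost surely $n$-admissible, if almost surely $(z,g)\in\mathcal S_n$, $(z,-g)\in\mathcal S_n$ or $g=0$, and if $\mathbb P(g=0)\le\varepsilon_n^{1/2}$. Its sign $\theta$ is $1$, $-1$ or $0$ in these three cases.*

This section is devoted to the following lemma. Its point is that the size $m_{n_0}$ of the echo does not depend on $\zeta$.

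**Lemma 5.2** *If $n_0$ is large enough, then for every $\zeta>0$ there exists a twin of level $n_0$.*

At each level we shall add a small drift to one of the two Brownian motions. The resulting errors in law would accumulate over the many copies used at the next level. The next lemma removes them exactly.

**Lemma 5.3** *Let $(W,z)$ be causal on $[0,T]$, and let $g_0,\phi$ be random elements of $L^2(0,T)$ with $\|\phi\|_{L^2}\le\tau$. Suppose that, in some filtration, $W+I^1g_0$ is a Brownian motion, $z$ is adapted and $\phi$ is progressive. Let $\mathcal S$ be a Borel set of pairs.*

*Then there is a twin $(\bar W,\bar z,\bar g)$ such that the law of $\bar z$ is absolutely continuous with respect to that of $z$, and such that almost surely $(\bar z,\bar g)\in\mathcal S$, $(\bar z,-\bar g)\in\mathcal S$ or $\bar g=0$. One of the first two cases occurs with probability at least $\mathbb P((z,g_0+\phi)\in\mathcal S)-\tau$.*

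**Proof of Lemma 5.3** Put $g:=g_0+\phi$. By Girsanov's theorem, $(W+I^1g,z)$ is causal under an equivalent measure $\mathbb Q$. By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\tau$.

Let $\mu_1$ be the law of $(W,z)$ under $\mathbb P$, and $\mu_2$ the law of $(W+I^1g,z)$ under $\mathbb Q$. Let $\nu$ be the image under $(W,z,g)$ of the restriction of $\mathbb P\wedge\mathbb Q$ to $\{(z,g)\in\mathcal S\}$. If $\pi$ denotes the projection on the first two coordinates, then $\pi\nu\le\mu_1$ and $\pi\iota\nu\le\mu_2$. Therefore

$$\tfrac12(\nu+\iota\nu)+\tfrac12(\mu_1-\pi\nu+\mu_2-\pi\iota\nu)\otimes\mathrm{Dirac}_0$$

is a probability measure. It is invariant under $\iota$, and its projection is the causal law $(\mu_1+\mu_2)/2$. It is the law of the required twin. ■

**Proof of Lemma 5.2** We argue by downward induction on the level.

*Step 1: the initial level.* Take $n\ge n_0$ with $\varepsilon_n\le\zeta$, and put $d:=\varepsilon_n\delta_n/3\ge\delta_{n+1}$. The function $z:=\eta_n\psi(\cdot/d)$ is $n$-admissible. Let

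$$\phi:=\alpha\mathbf 1_{[2d,3d]}-\alpha'\mathbf 1_{[\delta_n/2,\delta_n]},$$

where $\alpha$ is determined by $\int z\phi=m_n$, and then $\alpha'$ by $\mathcal K_z\phi(\delta_n)=0$. By (5.4), $|\alpha'|\le C\alpha\le C\varepsilon_n^2\delta_n^{-1/2}$. So $\|\phi\|_{L^2}$ and $\sup|\mathcal K_z\phi|$ are at most $C\varepsilon_n^2$.

For any $n$-admissible $z$ and $s\le\varepsilon_n\delta_n$, the function $q_s(t):=c_0(z(s))\,t\,(t-s)^{z(s)-1}$ satisfies $|q_s-1|+|tq_s'|\le C\varepsilon_n$ on $[\delta_n,1]$, by (5.2). Consequently, for any $\phi$, the echo $e_\phi$ of $(z,\phi)$ satisfies

$$\Big\|\,t\,e_\phi(t)-\int z\phi\,\Big\|_n\le C\varepsilon_n\Lambda_n^{1/2}\int|z\phi|.\tag{5.6}$$

In the present case this gives $(z,\phi)\in\mathcal S_n$. Lemma 5.3 with $g_0=0$ yields a twin of level $n$.

*Step 2: concatenation.* Suppose that a twin of level $n+1$ exists, where $n\ge n_0$. Write $\varepsilon,\eta,M,\Lambda$ for the parameters of index $n$, and $\delta,m,A$ for those of index $n+1$. Take $M$ independent copies $(W_l,z_l,g_l)$, with signs $\theta_l$ and echoes $e_l$. Each $e_l$ has a symmetric law, and

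$$|e_l(x)-\theta_lm/x|\le2\varepsilon^{3/4}m/x,\qquad\delta\le x\le1.\tag{5.7}$$

Let $a_l:=(l-1)\delta/\varepsilon$ and $\mathcal J_l:=[a_l,a_l+\delta]$. Define $W$ on $[0,\delta_n]$ by using the increments of $W_l$ on $\mathcal J_l$, and independent Brownian increments elsewhere. Extending $z_l$ and $g_l$ by zero, put

$$g_0:=\sum_lg_l(\cdot-a_l),\qquad z:=\sum_l\Big(z_l(\cdot-a_l)-\eta\,\theta_l\,\psi\big((\cdot-a_l)/\delta\big)\Big).$$

Thus, shortly after the $l$-th copy has ended, $z$ makes a bump whose sign is opposite to that of its echo. The function $z$ is $n$-admissible, because $a_M+3\delta\le\varepsilon\delta_n$ and because a sum of nonnegative functions with disjoint supports equals their maximum.

Consider the filtration generated at time $t$ by $(W,z)|_{[0,t]}$ and by the complete triples $(W_l,z_l,g_l)$ with $a_l+\delta\le t$. By independence and by causality of the copies, $W$ is a Brownian motion in it. Hence $(W,z)$ is causal. The pairs $(W_l+I^1g_l,z_l)$ are causal too. So $W+I^1g_0$ is a Brownian motion in the filtration $\mathcal A'$ defined in the same way with $W+I^1g_0$ in place of $W$.

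*Step 3: cancellation of the echoes.* On $[0,\delta_n]$ one has

$$\mathcal K_zg_0=\sum_l\mathbf 1_{\mathcal J_l}\,(\mathcal K_{z_l}g_l)(\cdot-a_l)+I^1v,\qquad v(t):=\sum_l\mathbf 1_{t>a_l+\delta}\,e_l(t-a_l).\tag{5.8}$$

For $t\ge a_l$, (5.7) shows that the indices $l'<l$ contribute at most $C\varepsilon\Lambda A$ to $|v(t)|$. Hence $|v|\le CA$, and

$$\Big|v(t)-\frac{\theta_lm}{t-a_l}\Big|\le C\Lambda\varepsilon^{3/4}A\qquad\text{for }t\in[a_l+2\delta,a_l+3\delta].\tag{5.9}$$

We solve $\mathcal K_z\phi=-I^1v$. Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Write $v=v_1+v_2$, where

$$v_1(t):=\sum_l\vartheta\big((t-a_l)/\delta\big)\,e_l(t-a_l).$$

The function $v_2$ is supported in $\{z=0\}$, so $\mathcal K_zv_2=I^1v_2$. The function $v_1$ is smooth. By Lemma 3.1 (ii) with $h=1/2+z$ and $b=\delta_n$, a solution is

$$\phi:=-v_2-c_0(z)^{-1}(\mathrm{Id}+R)^{-1}\Pi I^1v_1,\qquad\Pi I^1v_1(t)=\frac{I^{-z(t)}v_1(t)}{\Gamma(1+z(t))}.$$

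The value $\phi(t)$ depends only on $z|_{[0,t]}$ and on the copies completed before time $t$. Thus $\phi$ is $\mathcal A'$-progressive.

To estimate $\phi$, note that (5.5) and the properties of $\|\cdot\|_{n+1}$ give, after summation over $l$,

$$|v_1(t)-v_1(t-y)|\le CA\min\{1,(y/\delta)^{1/2}\}.$$

For $|a|\le\eta$ and $t\le\delta_n$, one has

$$I^av_1(t)=\frac{v_1(t)}{\Gamma(1+a)}+\int_0^1k_a(y)\big(v_1(t-y)-v_1(t)\big)\,dy,\qquad|k_a(y)|\le C\eta\,y^{-1-\eta}.$$

Hence $|\Pi I^1v_1-v_1|\le C\eta\Lambda A$. By (3.1), the norm of $R$ on $L^\infty$ is at most

$$C\int_0^1\min\{\eta,y^{1/8}\}\,\frac{dy}y\le C\eta\Lambda .$$

With (5.2) and (5.4), we conclude that

$$|\phi+v|\le C\varepsilon A,\qquad\|\phi\|_{L^2}\le CA\delta_n^{1/2}\le C\varepsilon.\tag{5.10}$$

The intervals $\mathcal J_l$ are disjoint. So, by (5.8), $g:=g_0+\phi$ satisfies the first two conditions in (5.5) with the same $\zeta$.

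*Step 4: the new echo.* The echo of $(z,g)$ is $e=\sum_le_l(\cdot-a_l)+e_\phi$. The terms of the sum are independent and centered, and $\|t\,e_l(t-a_l)\|_n\le Cm\Lambda^{1/2}$. By (5.2) and (5.3),

$$\mathbb E\Big\|\sum_lt\,e_l(t-a_l)\Big\|_n^2\le CM\Lambda m^2\le C\varepsilon^4m_n^2.\tag{5.11}$$

In contrast, the bumps all contribute to $e_\phi$ with the same sign. By (5.9) and (5.10), the integral of $z\phi$ over the $l$-th bump equals

$$c_\psi\eta m\big(\theta_l^2+O(\Lambda\varepsilon^{3/4})\big).$$

The integral of $|z\phi|$ over $\mathcal J_l$ is at most $C\eta_{n+1}m\le C\varepsilon\eta m$. Summing over $l$, we get

$$\frac1{m_n}\int z\phi=\frac1M\sum_l\theta_l^2+O(\Lambda\varepsilon^{3/4}),\qquad\int|z\phi|\le Cm_n.\tag{5.12}$$

One has $\mathbb P(\theta_l=0)\le\varepsilon^{3/4}$ and $M\ge\varepsilon^{-4}$. By Chebyshev's inequality, outside an event of probability $C\varepsilon^2$, the average in (5.12) is at least $1-2\varepsilon^{3/4}$ and the norm in (5.11) is at most $\varepsilon m_n$. Then (5.6) and (5.2) give, for $n_0$ large,

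$$\|t\,e(t)/m_n-1\|_n\le C\Lambda^{3/2}\varepsilon^{3/4}\le\varepsilon^{1/2}.$$

So $\mathbb P((z,g)\in\mathcal S_n)\ge1-C\varepsilon^2$. By (5.10), Lemma 5.3 yields a twin with $\mathbb P(\bar g=0)\le C\varepsilon\le\varepsilon^{1/2}$. It is of level $n$, which completes the induction. ■

## 6 Final steps of the proof of Theorem 2.4

Fix $n_0$ as in Lemma 5.2, so large that $\eta_{n_0}\le\epsilon$ and $2\varepsilon_{n_0}^{1/2}\le\epsilon$. For $s,t\in[0,1]$ and $|x|\le\eta_{n_0}$, define the continuous functions

$$F_*(s,x):=c_0(x)\,x\,\big(1-\min\{s,1/2\}\big)^{x-1},\qquad F_t(s,x):=c(H_0+x)\,k_{H_0+x+3/2}(t-s).$$

**Lemma 6.1** *For every $\zeta>0$ there is a twin $(W,z,g)$ on $[0,1]$, with $z$ an $n_0$-admissible function extended by zero, such that $\sup_{[0,1]}|\mathcal K_zg|\le\zeta$ almost surely and*

$$\mathbb P\Big(\Big|\int_0^1F_*(s,z(s))\,g(s)\,ds\Big|\ge\frac{m_{n_0}}2\Big)\ge1-\epsilon.\tag{6.1}$$

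**Proof of Lemma 6.1** Take a twin $(W,z,g_0)$ of level $n_0$, with echo $e$. Extend $z$ and $g_0$ by zero, and $W$ by independent increments. Put $\phi:=-e\mathbf 1_{(\delta_{n_0},1]}$ and $g:=g_0+\phi$. Then $\mathcal K_zg$ vanishes on $[\delta_{n_0},1]$, and (5.4) gives $\|\phi\|_{L^2}\le2m_{n_0}\delta_{n_0}^{-1/2}\le\varepsilon_{n_0}$.

The integral in (6.1) equals $e(1)$, whose modulus is at least $m_{n_0}/2$ unless $g_0=0$. Apply Lemma 5.3, using the filtration of $(W+I^1g_0,z)$ enlarged by the original triple at time $\delta_{n_0}$. For $\mathcal S$ take the set of pairs satisfying $\sup|\mathcal K_zg|\le\zeta$ and the inequality inside (6.1). ■

**End of the proof of Theorem 2.4** For the twins of Lemma 6.1, put $W':=W+I^1g$. The laws of $(W,W',z)$ in $C[0,1]^3$ are tight, since $W$ and $W'$ are Brownian motions and $z$ lies in a fixed compact set. Let $(B,B',z)$ be a weak limit along a sequence $\zeta\to0$. The pair $(B,z)$ is causal, and the law is invariant under the exchange of $B$ and $B'$.

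Put $H:=H_0+z$ on $[0,1]$ and $H:=H_0$ elsewhere. Extend $B$ and $B'$ to $\mathbb R$ using the same independent Brownian increments. Then (a) and (b) hold.

Let $F$ be one of the functions $F_*$, $F_t$. The left-point Riemann sums of $\int_0^1F(s,z(s))\,dW(s)$ converge to it in $L^2$, uniformly over all causal laws with $z$ in the above compact set. The same is true for $W'$. Consequently

$$\int_0^1F(s,z(s))\,g(s)\,ds\ \longrightarrow\ \mathcal I(F):=\int_0^1F(s,z(s))\,dB'(s)-\int_0^1F(s,z(s))\,dB(s)$$

in law, each Itô integral being taken in its own filtration.

For $F=F_t$, the left side is $I^1K_{H_0+z}g(t)$, which is $O(\zeta)$ by (5.1). So $\mathcal I(F_t)=0$ almost surely. By the stochastic Fubini theorem, $\int F_t(s,z(s))\,dB(s)=\int_0^tX^0(u)\,du$, and likewise for $B'$. The two processes $X^0$ therefore coincide on $[0,1]$. The noises and the Hurst function agree before time $0$, so (c) follows.

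For $F=F_*$, (6.1) and the portmanteau theorem give $\mathbb P(\mathcal I(F_*)\ne0)\ge1-\epsilon$. On the event where $f:=B'-B$ has finite variation on $[0,1]$, the Riemann sums show that $\mathcal I(F)$ is almost surely the Stieltjes integral $\int F(s,z(s))\,df(s)$. On this event, the identities $\mathcal I(F_t)=0$ for rational $t$ give $K_H(df)=0$. By Lemma 3.1 (i), $f=0$, and hence $\mathcal I(F_*)=0$. This proves (d).

Let $\Phi$ be continuous and $\mathcal G$-measurable. By (b) and (c), the pairs $(B,\Phi)$ and $(B',\Phi)$ have the same law. So the events that $B-\Phi$ and $B'-\Phi$ have finite variation on $[0,1]$ are equally likely. By (d), their intersection has probability at most $\epsilon$. This proves (2.3).

Finally, suppose that $\mathbb E(X(1)|\mathcal F_t)$ were $\mathcal G$-measurable for every $t\in(0,1)$. By (1.3), so would be the martingale $L(t):=\int_0^t(1-s)^{H(s)-1/2}dB(s)$. Then

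$$B(t)=\int_0^t(1-s)^{1/2-H(s)}\,dL(s),\qquad t<1,$$

would be $\mathcal G$-measurable, as a limit of Riemann sums. This contradicts (2.3). ■
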